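# Provably Learning Diverse Features, and Entire Distributions, with Standard Mixup

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixup trains a classifier on random convex combinations of labeled examples. A leading explanation of its success is that it makes models learn features that are not needed to classify the original data. For neural networks, this has been proved only for particular two-layer architectures, on stylized distributions, with a fixed mixing weight. We determine exactly when it is true of standard $\mathrm{Beta}(\alpha,\alpha)$ Mixup, with no restriction on the model. Suppose that class-specific features $U$ of random strength $\|U\|$ already classify perfectly, and let $V$ be the rest of the input, which may depend on $U$ and the label in any way. We prove that every near-minimizer of the Mixup loss must learn $V$, with one exception: $V$ can be ignored if and only if, for some constant $c$, the ratio $(V-c)/\|U\|$ is independent of $\|U\|$ given the direction of $U$. For class-specific $V$, we give a dimension-free lower bound on how much is learned, with an optimal exponent. When $U$ is a shortcut attached to arbitrary bounded data with Gaussian noise, the optimal classifier determines the entire distribution of that data, even with only two classes. Empirical risk minimization, label smoothing and Midpoint Mixup have none of these properties.

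## 1 Introduction

Mixup (Zhang et al., 2018) replaces each training example by a convex combination of two examples, and its label by the same combination of their labels. It is cheap and widely used, and it often improves generalization and robustness.

One explanation of these gains concerns feature learning. Natural data offers several features, or *views*, that each identify the class. A network trained by empirical risk minimization (ERM) may learn one of them and stop (Shah et al., 2020; Allen-Zhu and Li, 2023). Chidambaram et al. (2023) proved that Midpoint Mixup, which always mixes with weight $1/2$, makes a two-layer network learn both views of each class when their coefficients have a constant sum. They suggested that, more generally, Mixup should learn all of the features of a class as long as there is some dependency between them.

This leaves two basic questions. Does the effect belong to Mixup itself, or to the network being analyzed? And which dependencies produce it?

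In this paper we answer both questions for Mixup as it is used in practice, with a Beta-distributed weight $\lambda$. Our starting point is that a model has to estimate $\lambda$. A learned feature appears in a mixed input with strength $\lambda\rho$, where $\rho$ is its unknown original strength. Any other part of the input that helps to separate $\lambda$ from $\rho$ is potentially useful, whether or not it helps to classify.

The difficulty is that the loss rewards only the posterior *mean* of $\lambda$, and extra information can leave a conditional mean unchanged. We identify exactly when this happens.

### 1.1 Main Contributions

Our first main result (Theorem 4.4) is a necessary and sufficient condition for Mixup to force a model beyond the class-specific features it already has. It covers all measurable models, all $\alpha>0$ and any number of classes $k\ge2$. The remaining features need only have a finite mean. The condition shows that dependency is neither necessary nor sufficient: independent features are always forced, while some highly dependent features that determine the label are never forced.

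Our second main result (Theorem 4.6) is quantitative. It bounds the extent to which a class-specific feature is learned from below, by the $(\alpha+2)$-th power of a rank correlation. The bound does not involve the dimension, and its exponent is optimal.

Our third main result (Theorem 4.7) shows how far the effect goes. Take any bounded data, add an arbitrarily small amount of Gaussian noise, and attach a perfect shortcut of random strength. The optimal ERM classifier is then the same whatever the data is. The optimal Mixup classifier determines every class-conditional density.

Section 3 introduces these ideas on the simple distribution of Chidambaram et al. (2023), where Midpoint Mixup turns out to force nothing once the model can saturate. Section 5 turns this contrast into an exponential separation for two concrete training procedures.

### 1.2 Related Work

**Mixup.** The closest work is Chidambaram et al. (2023), described above. Zou et al. (2023) show that Mixup with a fixed weight helps a quadratic two-layer network learn rare features. Chidambaram and Ge (2025) allow general mixing distributions and prove that linear models favor features of low variance. For nonlinear models, they bound the loss in terms of output variance but do not identify the features used. The optimal Mixup classifier was studied by Chidambaram et al. (2022), with a focus on whether it fits the original data. Oh and Yun (2023) analyze Gaussian linear classification, and Fisher et al. (2024) analyze last-layer geometry. To our knowledge, no earlier work characterizes the features that an unrestricted Mixup model must use, or recovers the data distribution from it.

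**Classifiers as Density Models.** A classifier that predicts the position of a sample along a path from data to noise can be used to estimate the data density (Rhodes et al., 2020; Choi et al., 2022; Yadin et al., 2024). These methods rely on a known reference distribution at one end of the path. In Theorem 4.7 both ends are unknown, and only a posterior mean is observed. Our score formula is a relative of Tweedie's formula (Efron, 2011).

**Statistical Tools.** The exceptional condition in Theorem 4.4 is a form of independence between size and shape (Mosimann, 1970). Deducing independence from a regression identity is in the tradition of Kagan et al. (1973). Theorem 4.6 uses the dependence coefficient of Trutschnig (2011), an $L^1$ relative of that of Chatterjee (2021). Its proof uses the fact that the derivative of a quantile is a conditional expectation (Gouriéroux et al., 2000), which is the one-dimensional case of the principle behind flow matching (Lipman et al., 2023).

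## 2 Background on Mixup

Let $(X,Y)$ and $(X',Y')$ be independent draws from a distribution $\mathcal D$ on $\mathbb R^d\times[k]$, and let $\lambda\in[0,1]$ be independent of both. The mixed input and label are

$$Z=\lambda X+(1-\lambda)X',\qquad T=\lambda e_Y+(1-\lambda)e_{Y'}.$$

A *model* is any measurable $g:\mathbb R^d\to\mathbb R^k$. Writing $\phi$ for the softmax and using superscripts for coordinates, its population loss is

$$J(g)=-\mathbb E\sum_{y\in[k]}T^y\log\phi^y(g(Z)).$$

*Standard Mixup* takes $\lambda\sim\mathrm{Beta}(\alpha,\alpha)$ for a fixed $\alpha>0$. *Midpoint Mixup* takes $\lambda=1/2$, and *ERM* takes $\lambda=1$. *Label smoothing* takes $\lambda=1$ and replaces $T$ by $(1-a)e_Y+(a/k)\mathbf 1$ for some $a\in(0,1)$. Unless we say otherwise, all notation refers to standard Mixup.

The *optimal classifier* is $h=\mathbb E[T\mid Z]$. The *excess loss* $\mathcal E(g)=J(g)-\inf J$ satisfies

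$$\mathcal E(g)=\mathbb E\,\mathrm{KL}\big(h\,\|\,\phi(g(Z))\big)\ \ge\ \mathbb E\|h-\phi(g(Z))\|^2, \tag{2.1}$$

as we recall in Appendix A.1.

## 3 Motivating Random Mixing Weights: The Simple Multi-View Regime

We begin with the distribution that Chidambaram et al. (2023) use to motivate Midpoint Mixup.

**Definition 3.1 (Simple Multi-View Setting).** Let $\{v_{y,\ell}:y\in[k],\ \ell\in[2]\}$ be orthonormal. Draw $Y$ uniformly, draw $\beta\sim\mathrm{Uni}([0.1,0.9])$ independently, and set $X=\beta v_{Y,1}+(1-\beta)v_{Y,2}$.

We say that $g$ *ignores* a feature $v$ if $g(z+av)=g(z)$ for all $z$ and all $a\in\mathbb R$. A linear model cannot minimize the Midpoint Mixup loss while ignoring a feature (Chidambaram et al., 2023, Lemma 3.2). A slightly richer model can.

**Proposition 3.2 (Midpoint Mixup Needs One Feature).** In the setting of Definition 3.1, two-layer ReLU networks with $2k$ neurons that ignore every $v_{y,2}$ come arbitrarily close to the infimum of the Midpoint Mixup loss. The same holds for ERM and for label smoothing.

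**Proof Sketch.** These losses only ask which classes are present. Two neurons can detect the presence of $v_{y,1}$ and discard its strength.

The network in the main theorem of Chidambaram et al. (2023) cannot saturate in this way, so there is no conflict with that theorem. With a random weight, however, no architecture can avoid the second feature.

**Proposition 3.3 (Standard Mixup Needs Both).** In the setting of Definition 3.1, any model that ignores a feature of each of $j$ classes has

$$\mathcal E(g)\ge c_\alpha\,\frac{j(j-1)}{k^2},$$

where $c_\alpha>0$ depends only on $\alpha$.

**Proof Sketch.** The two coefficients of a class in a mixed input add up to its mixing weight, whereas one coefficient leaves that weight uncertain. We obtain the bound as a special case of Theorem 4.6.

A model with excess loss $\epsilon$ therefore uses both features for all but $1+O(\sqrt\epsilon)\,k$ classes. This example is special because the second feature reveals $\lambda$ exactly. We now remove that structure.

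## 4 Analyzing Standard Mixup on General Multi-View Data

### 4.1 General Multi-View Data Setup

We split the input into a part that suffices for classification and an arbitrary remainder.

**Definition 4.1 (General Multi-View Distribution).** Let $k\ge2$, let $\pi_y=\mathbb P(Y=y)>0$ for all $y$, and write $X=(U,V)$. We require the following.

1. There are subspaces $E_1,\dots,E_k$ whose sum is direct, with $U\in E_Y$ almost surely.
2. The *strength* $\rho=\|U\|$ lies in $[1/\kappa,1]$ for some $\kappa>1$. Given almost any value of the *direction* $\theta=U/\rho$, the strength has a bounded density that is positive and locally Lipschitz on an open interval and zero elsewhere.
3. The remainder $V\in\mathbb R^n$ satisfies $\mathbb E\|V\|<\infty$.

We write $Z=(Z_U,Z_V)$ for the corresponding parts of a mixed input. Note that $\theta$ determines $Y$.

**Discussion of Assumptions.** One should think of $U$ as what ERM settles for, such as one feature per class. Condition 2 holds whenever $1/\kappa\le\|U\|\le1$ and $U$ has a log-concave density on each $E_y$. Some randomness in $\rho$ is needed, since a feature of known strength reveals $\lambda$ on its own. The remainder may contain further views, features shared between classes, backgrounds and noise. It need not have a density.

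For an unrestricted model, we cannot define learning through its weights, or through its behavior on inputs that training never produces. Instead we ask whether the model correctly distinguishes mixed inputs that look identical through $U$.

**Definition 4.2 (Feature Learning).** Let $h_U=\mathbb E[T\mid Z_U]$. The *degree to which $g$ learns $V$* is

$$\mathcal L(g)=\mathbb E\big\langle T-h_U,\ \phi(g(Z))\big\rangle=\sum_y\mathbb E\,\mathrm{Cov}\big(T^y,\phi^y(g(Z))\mid Z_U\big).$$

Let $\Delta=\mathbb E\|h-h_U\|^2$. We say that $V$ is *forced* if $\Delta>0$.

A model that depends only on $Z_U$ has $\mathcal L(g)=0$. The next lemma justifies the word "forced".

**Lemma 4.3.** Every model satisfies $|\mathcal L(g)-\Delta|\le\sqrt{\Delta\,\mathcal E(g)}$. In particular, $\mathcal E(g)\le\Delta/4$ implies $\mathcal L(g)\ge\Delta/2$, and every model that depends only on $Z_U$ has $\mathcal E(g)\ge\Delta$. If $\Delta=0$, such models have arbitrarily small excess loss.

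Under ERM, label smoothing and Midpoint Mixup, $T$ is almost surely a function of $Z_U$. These methods therefore force nothing on any distribution of Definition 4.1.

### 4.2 Main Results

Call $V$ *redundant* if there is a constant $c\in\mathbb R^n$, common to all classes, such that

$$\frac{V-c}{\rho}\ \text{ is independent of }\rho\text{ given }\theta. \tag{4.1}$$

**Theorem 4.4 (Exact Characterization).** For every distribution of Definition 4.1 and every $\alpha>0$, the remainder $V$ is forced if and only if it is not redundant.

**Proof Sketch.** If $V=c+\rho N$ with $N$ as in (4.1), then $Z_V$ can be simulated from $Z_U$ without knowing $\lambda$. For the converse, we index mixed inputs by the ratio $\tau$ of the two strengths visible in $Z_U$. The Beta density factorizes in these coordinates, so the two examples remain independent after a reweighting. The equation $h=h_U$ then gives an identity for almost every $\tau$. Its derivative at $\tau=0$ says that the conditional law of $(V-c)/\rho$ does not vary with $\rho$, where $c$ is a regression coefficient of the other class.

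Redundancy is very restrictive, as the following cases show.

**Corollary 4.5.** Under Definition 4.1, $V$ is forced in each of these cases:

1. (Independent features): $V$ is independent of $U$ given $Y$, and $V$ is not almost surely constant.
2. (Normalized inputs): $\|X\|$ is almost surely constant.

For example, suppose each class has $L\ge2$ features, all orthonormal, with independent coefficients uniform on $[a,b]\subset(0,L^{-1/2}]$. Taking $V$ to be each feature in turn shows that every sufficiently good model learns all $kL$ features.

The first case also applies when $V$ is independent of the label. Conversely, a second view $V=\rho\,\xi\,v_{Y,2}$, with an independent random factor $\xi\in[1/2,1]$, determines the label but is redundant. Relevance to the label is thus not what makes a feature forced.

The moment condition cannot be dropped. If $V$ is an independent standard Cauchy variable, then $Z_V$ is standard Cauchy for every $\lambda$. Hence $\Delta=0$, although (4.1) fails.

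We next bound $\Delta$ from below. Same-class pairs contribute nothing to it, so

$$\Delta=\sum_{y\ne s}\pi_y\pi_s\Delta_{y,s},\qquad \Delta_{y,s}=\mathbb E\big[\|h-h_U\|^2\mid Y=y,Y'=s\big].$$

Fix $y\neq s$. Call a statistic $N=N(X)$ *readable* if it is almost surely a function of $Z$ on the event $\{Y=y,Y'=s\}$. For example, if a block of coordinates of $V$ vanishes on class $s$, then that block divided by $\rho$ is readable.

Let $\tilde{\mathbb P}_\theta$ be the law of $X$ given $\theta$, reweighted in proportion to $\rho^{-\alpha}$. Let $Q$ be the rank of $1/\rho$ under this law, meaning its distribution function evaluated at $1/\rho$. The dependence coefficient of Trutschnig (2011) is

$$\zeta(\theta)=3\,\tilde{\mathbb E}_\theta\int_0^1\big|\tilde{\mathbb P}_\theta(Q\le q\mid N)-q\big|\,dq\ \in[0,1].$$

It is $0$ exactly when $N$ and $\rho$ are independent given $\theta$, and it is $1$ when $N$ and $\theta$ determine $\rho$. Finally, let $M(\theta)$ be the supremum of the density of $\log\rho$ given $\theta$.

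**Theorem 4.6 (Dimension-Free Lower Bound).** There is a constant $c_{\alpha,\kappa}>0$ such that, for every distribution of Definition 4.1, all $y\ne s$ and every readable $N$,

$$\Delta_{y,s}\ \ge\ c_{\alpha,\kappa}\ \mathbb E\left[\left(\frac{\zeta(\theta)}{M(\theta)+M(\theta')}\right)^{\alpha+2}\,\middle|\,Y=y,Y'=s\right].$$

The exponent is optimal. For every $\alpha$ there is a sequence of distributions with $\kappa$ and $M$ fixed, $0<\zeta\to0$, and $\Delta=O(\zeta^{\alpha+2})$.

**Proof Sketch.** Follow one pair of examples as $\lambda$ moves from $1$ to $0$, and track the rank of the mixed input among those with the same ratio $\tau$. This rank starts at $Q$, which depends on $N$. It ends at the rank of the other example, which does not. Its velocity is an explicit multiple of the prediction error $h_U^y-\lambda$. The dependence on $N$ can therefore disappear only if $N$ is correlated with this error along the way.

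For the last main result, we regard $U$ as a shortcut attached to the real data $V$. Assume that

$$V=V_0+\sigma G, \tag{4.2}$$

where $V_0$ is bounded and independent of $U$ given $Y$, $G$ is an independent standard Gaussian vector, and $\sigma>0$. The law of $V_0$ given $Y$ is otherwise arbitrary. Let $p_y$ and $\mu_y$ be the density and mean of $V$ in class $y$.

**Theorem 4.7 (The Classifier Determines the Distribution).** Fix $\alpha$, $\sigma$ and the law of $(U,Y)$. For distributions satisfying Definition 4.1 and (4.2), the following hold.

1. (The classifier contains the score): Let $y\neq s$. For almost all directions $\theta,\theta'$ of these classes, and every $r$ in the interior of the support of $\rho$ given $\theta$, the continuous version of $h$ satisfies
$$\big\langle v-\mu_s,\nabla\log p_y(v)\big\rangle=\lim_{r'\downarrow0}\frac1{\gamma r'}\log\frac{h^s(r\theta+r'\theta',\,v)}{h^s(r\theta+r'\theta',\,\mu_s)}\quad\text{for all }v.$$
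Here $\gamma>0$ depends only on $\alpha$ and the law of the strength given $\theta'$.
2. (Nothing is lost): Two distributions whose optimal classifiers agree almost everywhere are equal.
3. (Near-optimal models suffice): Fix also a bound on $\|V_0\|$. For every $\delta>0$ there is $\epsilon>0$ such that, if one model has excess loss at most $\epsilon$ on two distributions, then their class-conditional densities are within $\delta$ in $L^1$.

**Proof Sketch.** Let $\varrho_\lambda$ be the density of $\lambda V+(1-\lambda)V'$. By choosing $Z_U$, we can confine the posterior of $\lambda$ to any short interval. It follows that $h$ determines $\varrho_\lambda(v)$ up to a factor that depends only on $v$. Differentiating at $\lambda=1$ gives a transport equation for this factor. Comparing the tails at $\lambda=0$, $1/2$ and $1$ shows that the source term of the equation vanishes, and the factor is then constant.

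Complete proofs of the three theorems are in Appendix B.

**Remark 4.8.** These theorems apply to any model that nearly minimizes the population loss, however it was trained. They do not assert that a given optimizer finds such a model. They also do not guarantee accuracy on clean inputs from which $U$ has been erased, which is the criterion of Chidambaram et al. (2023), because the loss does not constrain an arbitrary model on those inputs. Part 3 of Theorem 4.7 is proved by compactness and gives no rate.

## 5 Consequences for Training

We now show that the difference between forced and unforced features appears in concrete training procedures. Take a distribution of Definition 4.1 with $U=\rho\,v_Y$ for orthonormal $v_1,\dots,v_k$, with $\|X\|\le1$, and with $V$ not redundant. We make $V$ faint by replacing $X$ with $(U,\epsilon V)$ for $\epsilon\in(0,1]$. This does not change $\Delta$, which is positive by Theorem 4.4.

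We consider two ways of training a two-layer ReLU network.

- **Stochastic gradient descent.** The hidden layer is frozen and infinitely wide: $\Psi(z)$ is the function $\omega\mapsto\mathrm{ReLU}(\langle\omega,(z,1)\rangle)$ in $L^2$ of the uniform distribution on the unit sphere. We train $g^y(z)=\langle w_y,\Psi(z)\rangle$ from $w=0$, using a fresh pair at each step and a constant step size $\eta\le\Delta/32$. Let $g_t$ be the average of the first $t$ iterates.
- **Weight decay.** Both layers of $g(z)=\sum_{i\le m}a_i\,\mathrm{ReLU}(\langle\omega_i,(z,1)\rangle)$ are free. Let $g_\nu$ be any global minimizer of the loss plus $\frac\nu2\sum_i(\|a_i\|^2+\|\omega_i\|^2)$, where $\nu\in(0,1/2]$.

We always measure $\mathcal L$ on Beta-mixed inputs, whatever loss is used for training.

**Theorem 5.1 (Exponential Separation).** There is a constant $C$, independent of $\epsilon,t,\eta,\nu$ and $m$, and an exponent $q$ depending only on $d$, such that the following hold for $m\ge C$.

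1. (ERM, label smoothing and Midpoint Mixup): $|\mathcal L(g_t)|\le C\epsilon\log(t+2)$ and $|\mathcal L(g_\nu)|\le C\epsilon\log(1/\nu)$.
2. (Standard Mixup): $\mathbb E\,\mathcal L(g_t)\ge\Delta/2$ for all $t\ge C\epsilon^{-q}/\eta$, and $\mathcal L(g_\nu)\ge\Delta/2$ for all $\nu\le\epsilon/C$.

**Proof Sketch.** The first three losses are minimized to accuracy $e^{-\gamma}$ by a model of norm $O(\gamma)$. The trained model therefore has logarithmic norm, which is too small to amplify $\epsilon V$. For standard Mixup, a near-optimal model has norm polynomial in $1/\epsilon$, and Lemma 4.3 applies.

Standard Mixup thus learns every faint, non-redundant remainder in $\mathrm{poly}(1/\epsilon)$ steps. The other three methods need $\exp(\Omega(1/\epsilon))$ steps.

## 6 Conclusion

We have shown that learning diverse features is a property of the standard Mixup loss itself. Once a model has class-specific features of random strength, the loss forces it to learn the rest of the input unless that remainder is redundant in the sense of (4.1). In the presence of a shortcut, the optimal classifier encodes the whole distribution of the underlying data. The mechanism is the estimation of the mixing weight, so it is absent from Midpoint Mixup.

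Three questions remain open: whether the characterization extends to learned features that are shared between classes, at what rate densities can be recovered in Theorem 4.7, and whether gradient descent on all layers of a finite network achieves the separation of Theorem 5.1.

## A Supporting Lemmas and Calculations

### A.1 Excess Loss and Proof of Lemma 4.3

Write $p=\phi(g(Z))$. Conditioning on $Z$ shows that $J(g)$ is the expected entropy of $h$ plus $\mathbb E\,\mathrm{KL}(h\|p)$. The bounded logits $\log(h+\delta)$ make the divergence at most $\log(1+k\delta)$, which proves the equality in (2.1). The coordinates of $h-p$ sum to zero, so Pinsker's inequality gives

$$\|h-p\|^2\le\tfrac12\|h-p\|_1^2\le\mathrm{KL}(h\|p).$$

For Lemma 4.3, the tower property gives $\mathbb E\langle h-h_U,h_U\rangle=0$, and hence

$$\mathcal L(g)=\mathbb E\langle h-h_U,p\rangle=\Delta+\mathbb E\langle h-h_U,p-h\rangle.$$

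Cauchy–Schwarz and (2.1) prove the inequality. If $\Delta=0$, use the logits $\log(h_U+\delta)$. $\square$

### A.2 A Change of Variables

By Definition 4.1, $Z_U$ almost surely determines the set $\{Y,Y'\}$. If $Y=Y'$, then $h=h_U=T$.

Now fix $y\ne s$. Since the Beta law is symmetric, $(Z,T)$ has the same law given $(Y,Y')=(y,s)$ as given $(s,y)$. We may therefore condition on $Y=y$ and $Y'=s$. Then

$$h^y=\mathbb E[\lambda\mid Z],\qquad h_U^y=\mathbb E[\lambda\mid Z_U],\qquad \|h-h_U\|^2=2(h^y-h_U^y)^2.$$

We have $Z_U=r\theta+r'\theta'$, where $r=\lambda\rho$ and $r'=(1-\lambda)\rho'$. Observing $Z_U$ is equivalent to observing $(\theta,\theta',r,r')$. From here on we also condition on $\theta$ and $\theta'$. Define

$$A=\frac1\rho,\qquad B=\frac1{\rho'},\qquad R=AV,\qquad R'=BV',\qquad \tau=\frac{r'}r.$$

Then $A,B\in[1,\kappa]$, and $rA+r'B=1$ gives

$$S:=\frac1r=A+\tau B,\qquad W:=\frac{Z_V}r=R+\tau R',\qquad \lambda=\frac AS=1-\frac{\tau B}S.$$

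Thus $Z_U$ is equivalent to $(\tau,S)$, and $Z$ is equivalent to $(\tau,S,W)$.

Let $\tilde{\mathbb E}$ denote expectation over independent $X\sim\tilde{\mathbb P}_\theta$ and $X'\sim\tilde{\mathbb P}_{\theta'}$. Inside $\tilde{\mathbb E}$ we treat $\tau$ as a parameter, and define $S,W,\lambda$ by the last display. Let $f_A$ and $f_B$ be the densities of $A$ and $B$ under these laws. They are bounded, and they are positive and locally Lipschitz on open intervals $(a_0,a_1)$ and $(b_0,b_1)$, outside of which they vanish.

The density of $S$ under $\tilde{\mathbb E}$, and the conditional mean of $B$ given $S=x$, are

$$f_\tau(x)=\tilde{\mathbb E}f_A(x-\tau B),\qquad b_\tau(x)=\frac{\tilde{\mathbb E}[Bf_A(x-\tau B)]}{f_\tau(x)}.$$

Where $f_\tau$ vanishes, we set $b_\tau=1$.

**Calculation A.1.** There is a constant $K=K(\theta,\theta')\ge1/\mathrm B(\alpha,\alpha)$, with $\mathrm B$ the Beta function, such that every bounded $\psi=\psi(X,X',\tau)$ satisfies

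$$\mathbb E\psi=K\int_0^\infty\tilde{\mathbb E}\Big[\psi\cdot\Big(\frac\tau{S^2}\Big)^\alpha\Big]\frac{d\tau}\tau. \tag{A.1}$$

Given $Z_U$, the density of $B$ is proportional to $f_B(b)f_A(S-\tau b)$. Moreover, for bounded $\psi=\psi(\tau,S,W)$ and $0<\tau_1<\tau_2<\infty$,

$$\int_{\tau_1}^{\tau_2}\tilde{\mathbb E}\big[(B-b_\tau(S))f_\tau(S)\,\psi\big]d\tau=\int_{\tau_1}^{\tau_2}\tilde{\mathbb E}\big[(h_U^y-h^y)\,Sf_\tau(S)\,\psi\big]\frac{d\tau}\tau. \tag{A.2}$$

*Proof.* Given $X$ and $X'$, we have $\tau=A(1-\lambda)/(B\lambda)$, so $|d\tau|/\tau=|d\lambda|/(\lambda(1-\lambda))$. The Beta law becomes

$$\frac{(\lambda(1-\lambda))^\alpha}{\mathrm B(\alpha,\alpha)}\frac{d\tau}\tau=\frac{A^\alpha B^\alpha}{\mathrm B(\alpha,\alpha)}\Big(\frac\tau{S^2}\Big)^\alpha\frac{d\tau}\tau.$$

This proves (A.1) with $K=\mathbb E[A^\alpha]\,\mathbb E[B^\alpha]/\mathrm B(\alpha,\alpha)$.

The weight in (A.1) is a function of $(\tau,S)$, so it cancels when we condition on $Z_U$. This gives the conditional density of $B$, and therefore

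$$h_U^y-\lambda=\frac\tau S\,\big(B-b_\tau(S)\big).$$

The two sides of (A.2) thus differ by $\int_{\tau_1}^{\tau_2}\tilde{\mathbb E}[(h^y-\lambda)Sf_\tau(S)\psi]\,d\tau/\tau$. By (A.1), this is the expectation of $h^y-\lambda$ times a bounded function of $Z$, which is zero. $\square$

## B Proofs of Main Results

Throughout this appendix we use the notation of Appendix A.2.

### B.1 Proof of Theorem 4.4

**Part I: a redundant remainder is not forced.** Write $V=c+\rho N$ and $V'=c+\rho'N'$. Then

$$Z_V=c+rN+r'N'.$$

By (4.1), given $(\theta,\theta')$, the pair $(N,N')$ is independent of $(\lambda,\rho,\rho')$. Hence $\mathbb E[\lambda\mid Z_U,N,N']=\mathbb E[\lambda\mid Z_U]$. Since $Z$ is a function of $(Z_U,N,N')$, we get $h=h_U$.

**Part II: a remainder that is not forced is redundant.** Suppose that $\Delta=0$, and fix $y\ne s$. For almost every $(\theta,\theta')$, we have $h^y=h_U^y$ almost surely. Fix such a pair. By (A.1), the right side of (A.2) vanishes.

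Let $B_2$ be an independent copy of $B$ under $\tilde{\mathbb E}$. The definitions of $f_\tau$ and $b_\tau$ give

$$(B-b_\tau(S))f_\tau(S)=\tilde{\mathbb E}_{B_2}\big[(B-B_2)f_A(S-\tau B_2)\big].$$

So for every bounded $\psi(S,W)$, the function

$$I(\tau)=\tilde{\mathbb E}\big[(B-B_2)\,f_A(A+\tau(B-B_2))\,\psi(S,W)\big]$$

vanishes for almost every $\tau>0$. By independence, $I(0)=0$ as well.

We now choose $\psi$. Define

$$c=c(\theta')=\frac{\widetilde{\mathrm{Cov}}(B,R')}{\widetilde{\mathrm{Var}}(B)},\qquad N=R-cA=\frac{V-c}\rho,\qquad N'=R'-cB.$$

These are well defined because $B$ is bounded and nonconstant and $R'$ is integrable. By construction, $\widetilde{\mathrm{Cov}}(B,N')=0$.

Take $\omega\in C_c^\infty((a_0,a_1))$ and $\varphi\in C_c^\infty(\mathbb R^n)$. Let $\chi=\omega/f_A^2$, extended by zero, and let $\psi(x,w)=\chi(x)\varphi(w-cx)$. Then

$$I(\tau)=\tilde{\mathbb E}\big[(B-B_2)\,f_A(A+\tau(B-B_2))\,\chi(A+\tau B)\,\varphi(N+\tau N')\big].$$

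We claim that we can differentiate under the expectation at $\tau=0$. Take $\tau_0>0$ small. If the integrand is nonzero for some $\tau\in[0,\tau_0]$, then for all such $\tau$ the arguments of $f_A$ and $\chi$ lie within $2\kappa\tau_0$ of the support of $\omega$. Both functions are Lipschitz there. The integrand is therefore Lipschitz on $[0,\tau_0]$, with the integrable constant $O(1+\|N'\|)$. Also, $f_A$ and $\chi$ are almost surely differentiable at $A$, because $A$ has a density. Dominated convergence proves the claim.

Since $I$ vanishes at $0$ and almost everywhere, its derivative at $0$ is zero. As $(A,N)$ is independent of $(B,B_2,N')$, this reads

$$\begin{aligned}0={}&\tilde{\mathbb E}[(B-B_2)^2]\ \tilde{\mathbb E}[(f_A'\chi)(A)\varphi(N)]+\tilde{\mathbb E}[(B-B_2)B]\ \tilde{\mathbb E}[(f_A\chi')(A)\varphi(N)]\\&+\big\langle\tilde{\mathbb E}[(B-B_2)N'],\ \tilde{\mathbb E}[(f_A\chi)(A)\nabla\varphi(N)]\big\rangle.\end{aligned}$$

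The three leading factors equal $2\widetilde{\mathrm{Var}}(B)$, $\widetilde{\mathrm{Var}}(B)$ and $0$. Since $2f_A'\chi+f_A\chi'=\omega'/f_A$, we obtain

$$\int_{a_0}^{a_1}\omega'(a)\ \tilde{\mathbb E}[\varphi(N)\mid A=a]\,da=0.$$

This holds for every $\omega$, so $\tilde{\mathbb E}[\varphi(N)\mid A]$ is almost surely constant. That holds for every $\varphi$, so $N$ and $A$ are independent under $\tilde{\mathbb P}_\theta$. The reweighting depends only on $A$, so they are also independent under the original law given $\theta$.

It remains to show that $c$ is a single constant. Independence gives $\widetilde{\mathrm{Cov}}(A,R-c(\theta')A)=0$, that is,

$$c(\theta')=\frac{\widetilde{\mathrm{Cov}}(A,R)}{\widetilde{\mathrm{Var}}(A)}=c(\theta).$$

Given the labels, $c(\theta)$ and $c(\theta')$ are independent and almost surely equal, so both equal one constant. This holds for every pair $y\ne s$, so the constant is common to all classes. This is (4.1). $\square$

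### B.2 Proof of Theorem 4.6

**Part I: the lower bound.** Condition on $\theta,\theta'$. Write $\zeta=\zeta(\theta)$, which we may assume is positive, and set

$$\tilde M=\kappa^\alpha\big(M(\theta)+M(\theta')\big).$$

The reweighting multiplies densities by at most $\kappa^\alpha$, so $\sup_aaf_A(a)+\sup_bbf_B(b)\le\tilde M$. Therefore

$$xf_\tau(x)=\int(x-\tau b)f_A(x-\tau b)f_B(b)\,db+\int bf_B(b)\,\tau f_A(x-\tau b)\,db\le\tilde M. \tag{B.1}$$

**Claim B.1.** We have $\displaystyle\frac\zeta3\le\tilde M\int_0^\infty\tilde{\mathbb E}|h^y-h_U^y|\,\frac{d\tau}\tau$.

*Proof of Claim B.1.* Let $F_A$ and $F_B$ be the distribution functions of $A$ and $B$ under $\tilde{\mathbb E}$. Let $F_\tau(x)=\tilde{\mathbb E}F_A(x-\tau B)$, and define the rank process

$$Q_\tau=F_\tau(A+\tau B).$$

The density $f_A$ is bounded and has at most two discontinuities, and $B$ has a density. By dominated convergence, $F_\tau(x)$ is continuously differentiable in $(\tau,x)$ for $\tau>0$, with $\partial_xF_\tau=f_\tau$ and $\partial_\tau F_\tau=-f_\tau b_\tau$. Hence

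$$\frac{dQ_\tau}{d\tau}=(B-b_\tau(S))f_\tau(S).$$

As $\tau\to0$, we have $Q_\tau\to F_A(A)=Q$. For the other limit, write $Q_\tau=\tilde{\mathbb E}_{A_2}F_B(B+(A-A_2)/\tau)$, where $A_2$ is an independent copy of $A$. As $\tau\to\infty$, this tends to $Q_\infty=F_B(B)$, which is uniform and independent of $N$.

Define

$$\psi(q,N)=\mathrm{sign}\big(\tilde{\mathbb P}_\theta(Q\le q\mid N)-q\big),\qquad \Phi(q,N)=\int_q^1\psi(u,N)\,du.$$

By Fubini's theorem,

$$\tilde{\mathbb E}\big[\Phi(Q,N)-\Phi(Q_\infty,N)\big]=\tilde{\mathbb E}\int_0^1\psi(u,N)\big(\tilde{\mathbb P}_\theta(Q\le u\mid N)-u\big)du=\frac\zeta3.$$

On the other hand, a change of variables gives

$$\tilde{\mathbb E}\big[\Phi(Q_{\tau_1},N)-\Phi(Q_{\tau_2},N)\big]=\int_{\tau_1}^{\tau_2}\tilde{\mathbb E}\big[(B-b_\tau(S))f_\tau(S)\,\psi(Q_\tau,N)\big]d\tau.$$

Since $N$ is readable, $\psi(Q_\tau,N)$ is almost everywhere a function of $(\tau,S,W)$, and it is bounded by $1$. Apply (A.2) and (B.1), and then let $\tau_1\to0$ and $\tau_2\to\infty$. $\blacksquare$

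Let $\bar\tau=\min(\tau,1/\tau)$ and $D=\mathbb E[(h^y-h_U^y)^2\mid\theta,\theta']$. We need two estimates.

First, $1-\lambda\le\kappa\tau$ and $\lambda\le\kappa/\tau$. Both $h^y$ and $h_U^y$ are conditional means of $\lambda$ given information that includes $\tau$, so

$$|h^y-h_U^y|\le\kappa\bar\tau.$$

Second, $S\le\kappa(1+\tau)$ gives $\tau/S^2\ge\bar\tau/(4\kappa^2)$. By (A.1),

$$\int_0^\infty\bar\tau^\alpha\,\tilde{\mathbb E}(h^y-h_U^y)^2\,\frac{d\tau}\tau\le C_0D,\qquad C_0=(4\kappa^2)^\alpha\,\mathrm B(\alpha,\alpha).$$

For $\delta\in(0,1]$, split the integral in Claim B.1 according to whether $\bar\tau<\delta$. Use the first estimate where $\bar\tau<\delta$, and Cauchy–Schwarz with the second estimate elsewhere. This gives

$$\frac\zeta{3\tilde M}\le2\kappa\delta+\Big(\frac{2\delta^{-\alpha}}\alpha\,C_0D\Big)^{1/2}.$$

Take $\delta=\zeta/(12\kappa\tilde M)$, which is at most $1$ because $\tilde M\ge1/\log\kappa$. The left side is then $4\kappa\delta$, so

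$$D\ge\frac{2\alpha\kappa^2}{C_0}\,\delta^{\alpha+2}.$$

Averaging over $\theta$ and $\theta'$ proves the lower bound.

**Part II: optimality of the exponent.** Take two classes with one direction each, and $\kappa=2$. Choose the strengths so that $f_A=f_B=f$, where $f\in C^\infty(\mathbb R)$ is positive exactly on $(1,2)$. Let $j$ be a large integer. In class $2$, set $V=0$. In class $1$, set $V=\rho N$, where $N\in\{-1,1\}$ and

$$\mathbb P(N=1\mid A)=\tfrac12+\tfrac14\sin(jA).$$

With $y=1$ and $s=2$ we have $W=N$, so $N$ is readable.

Integration by parts gives $\int_1^a\sin(jx)f(x)\,dx=-f(a)\cos(ja)/j+O(j^{-2})$, uniformly in $a$. In particular, $\tilde{\mathbb E}\sin(jA)=O(j^{-2})$. Therefore

$$\zeta=\frac32\int\Big|\int_1^a\sin(jx)f(x)\,dx-F_A(a)\,\tilde{\mathbb E}\sin(jA)\Big|f(a)\,da=\Theta(1/j).$$

Let $\Gamma_\tau(x)=\widetilde{\mathrm{Cov}}(B,\sin(jA)\mid S=x)$, so that $|\Gamma_\tau|\le1$. Both values of $N$ have conditional probability at least $1/4$. Bayes' rule and $\lambda=1-\tau B/S$ then give

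$$|h^y-h_U^y|\le\min(\tau,1)\,|\Gamma_\tau(S)|.$$

Furthermore,

$$f_\tau(x)\Gamma_\tau(x)=\int(b-b_\tau(x))\,f(b)f(x-\tau b)\,\sin(j(x-\tau b))\,db.$$

Integrate by parts $p$ times in $b$, for an integer $p>\alpha+2$. This produces a factor $(j\tau)^{-p}$, and the differentiated amplitude is $O(\max(1,\tau)^p)$. Its support in $(b,x)$ has area at most $1$. Hence

$$\tilde{\mathbb E}\,\Gamma_\tau(S)^2\le\int|f_\tau\Gamma_\tau|\,dx\le C\min\big\{1,(j\min(\tau,1))^{-p}\big\}.$$

Finally, $\tau/S^2\le\bar\tau$, so (A.1) yields

$$\Delta\le C\int_0^1\tau^{\alpha+1}\min\{1,(j\tau)^{-p}\}\,d\tau+Cj^{-p}\int_1^\infty\tau^{-\alpha-1}d\tau=O(j^{-\alpha-2})=O(\zeta^{\alpha+2}).\qquad\square$$

### B.3 Proof of Theorem 4.7

Fix $y\neq s$, and let $\varrho_\lambda$ be the density of $\lambda V+(1-\lambda)V'$ given these labels. It is the law of $\lambda V_0+(1-\lambda)V_0'$ convolved with a Gaussian of variance

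$$\sigma_\lambda^2=\sigma^2\big(\lambda^2+(1-\lambda)^2\big)\ge\sigma^2/2.$$

So $\varrho_\lambda(v)$ is positive, bounded and smooth on $[0,1]\times\mathbb R^n$, with $\varrho_1=p_y$ and $\varrho_0=p_s$. Differentiating the identity $\varrho_\lambda(v)=\lambda^{-n}\,\mathbb E\,p_y(V'+(v-V')/\lambda)$ gives

$$\partial_\lambda\log\varrho_\lambda(v)\big|_{\lambda=1}=-n-\Lambda(v),\qquad\Lambda(v)=\langle v-\mu_s,\nabla\log p_y(v)\rangle. \tag{B.2}$$

Given the labels and $\lambda$, the variable $Z_V$ is independent of $Z_U$. By Bayes' rule and $1-\lambda=r'B$,

$$h^s(r\theta+r'\theta',v)=r'\,\frac{\mathbb E_{r,r'}[B\,\varrho_{1-r'B}(v)]}{\mathbb E_{r,r'}[\varrho_{1-r'B}(v)]}. \tag{B.3}$$

By Calculation A.1, $\mathbb E_{r,r'}$ gives $B$ the density proportional to $f_B(b)f_A((1-r'b)/r)$.

Let $\Omega$ be the open set of $(r,r')$ for which this function has positive integral. By dominated convergence, (B.3) is continuous on $\Omega\times\mathbb R^n$. Given $\theta$ and $\theta'$, the law of $(r,r',Z_V)$ is equivalent to Lebesgue measure on this set. We use this continuous version of $h$.

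**Part I: the score formula.** By (B.2), as $r'\to0$,

$$\varrho_{1-r'B}(v)=p_y(v)\big(1+r'B(n+\Lambda(v))+o(r')\big),$$

uniformly over $B\in[1,\kappa]$. Substituting into (B.3) gives

$$\log h^s=\log\big(r'\,\mathbb E_{r,r'}B\big)+r'\,\frac{\mathrm{Var}_{r,r'}(B)}{\mathbb E_{r,r'}B}\,(n+\Lambda(v))+o(r').$$

Since $f_A$ is positive and continuous at $1/r$, the fraction tends to $\gamma=\widetilde{\mathrm{Var}}(B)/\tilde{\mathbb E}B>0$. Subtract the same expansion at $v=\mu_s$, where $\Lambda$ vanishes. This proves the formula.

**Part II: identifiability.** Suppose that a second distribution, whose quantities we mark with $\circ$, has the same optimal classifier. For almost every $(\theta,\theta')$, the two versions of (B.3) agree on all of $\Omega\times\mathbb R^n$. Fix such a pair.

**Claim B.2.** The ratio $\varrho^\circ_\lambda(v)/\varrho_\lambda(v)$ does not depend on $\lambda\in[0,1]$.

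*Proof of Claim B.2.* Fix $v$ and call the ratio $m_\lambda$. It is smooth in $\lambda$. If it is not constant, then it is strictly monotone on an interval $(\lambda_1,\lambda_2)$ with $0<\lambda_1<\lambda_2<1$. Shrink this interval until

$$\frac{\lambda_2}{\lambda_1}\le\frac{a_1}{a_0},\qquad\frac{1-\lambda_1}{1-\lambda_2}\le\frac{b_1}{b_0}.$$

Set $r=\lambda_1/a_0$ and $r'=(1-\lambda_2)/b_0$. Under the first distribution, the posterior density of $\lambda$ at the input $(r\theta+r'\theta',v)$ is proportional to

$$f_A(\lambda/r)\,f_B((1-\lambda)/r')\,\varrho_\lambda(v),$$

which is positive exactly on $(\lambda_1,\lambda_2)$. The posterior under the second distribution is this one reweighted by $m_\lambda$. Reweighting by a strictly monotone function changes the mean, which contradicts the equality of the classifiers. $\blacksquare$

Write the ratio as $e^{\ell(v)}$. Taking $\lambda=1$ gives $p_y^\circ=e^\ell p_y$. Claim B.2 and (B.2) also give $\Lambda^\circ=\Lambda$, which rearranges to

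$$\langle v-\mu_s^\circ,\nabla\ell(v)\rangle=\langle\mu_s^\circ-\mu_s,\nabla\log p_y(v)\rangle. \tag{B.4}$$

**Claim B.3.** We have $\mu_s^\circ=\mu_s$.

*Proof of Claim B.3.* Fix a unit vector $w$, and let $v_x=\mu_s^\circ+xw$. Let $H_y$ be the essential supremum of $\langle w,V_0\rangle$ in class $y$, and define $H_s$ likewise. By independence, the essential supremum of $\langle w,\lambda V_0+(1-\lambda)V_0'\rangle$ is $\lambda H_y+(1-\lambda)H_s$.

Every bounded random variable $\xi$ satisfies $x^{-1}\log\mathbb Ee^{x\xi}\to\operatorname{ess\,sup}\xi$ as $x\to\infty$. Expanding the Gaussian kernel therefore gives

$$\log\varrho_\lambda(v_x)=-\frac{\|v_x\|^2}{2\sigma_\lambda^2}+x\,\frac{\lambda H_y+(1-\lambda)H_s}{\sigma_\lambda^2}+o(x).$$

Subtracting this from the same formula for $\varrho^\circ_\lambda$, we get, for every $\lambda\in[0,1]$,

$$L:=\lim_{x\to\infty}\frac{\ell(v_x)}x=\frac{\lambda(H_y^\circ-H_y)+(1-\lambda)(H_s^\circ-H_s)}{\sigma_\lambda^2}.$$

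The values $\lambda=1$ and $\lambda=0$ show that both differences equal $\sigma^2L$. The value $\lambda=1/2$ then gives $L=2L$, so $L=0$.

We can also compute $L$ from (B.4). Since $V_0$ is bounded,

$$\nabla\log p_y(v)=\frac{\mathbb E[V_0\mid V=v,Y=y]-v}{\sigma^2}=-\frac v{\sigma^2}+O(1).$$

Evaluating (B.4) at $v_x$ and dividing by $x$ shows that $\frac d{dx}\ell(v_x)\to-\langle\mu_s^\circ-\mu_s,w\rangle/\sigma^2$. This limit must equal $L=0$, and $w$ was arbitrary. $\blacksquare$

By Claim B.3 and (B.4), $\ell$ is constant along every ray from $\mu_s$. It is continuous at $\mu_s$, so it is constant everywhere. Since $p_y^\circ=e^\ell p_y$ and both are probability densities, $p_y^\circ=p_y$. The class $y$ was arbitrary, so the two distributions are equal.

**Part III: near-optimal models.** Suppose the statement fails for some $\delta$. Then there are distributions $\mathcal D_j$ and $\mathcal D_j^\circ$ whose densities differ by more than $\delta$ in some class, and a model $g_j$ with excess loss at most $1/j$ on both.

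The laws of $V_0$ are supported in a fixed ball. Along a subsequence, they therefore converge weakly in every class, and the limits define distributions $\mathcal D$ and $\mathcal D^\circ$ satisfying (4.2). The densities $\varrho_\lambda(v)$ converge pointwise and are uniformly bounded. Hence the conditional densities $q_j,q_j^\circ$ of $Z_V$ given $Z_U$ converge pointwise to positive limits. By (B.3), the optimal classifiers $h_j,h_j^\circ$ converge pointwise to those of $\mathcal D,\mathcal D^\circ$.

The law of $Z_U$ is the same for all of these distributions. By (2.1) and the triangle inequality through $\phi(g_j)$,

$$\mathbb E_{Z_U}\int\min(q_j,q_j^\circ)\,\|h_j-h_j^\circ\|^2\,dv\le\frac4j.$$

By Fatou's lemma, the limiting classifiers agree almost everywhere, so $\mathcal D=\mathcal D^\circ$ by Part II. By Scheffé's lemma, the class-conditional densities of $\mathcal D_j$ and $\mathcal D_j^\circ$ then converge in $L^1$ to the same limits. This is a contradiction. $\square$

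## C Proofs of Auxiliary Results

### C.1 Proofs of Propositions 3.2 and 3.3

*Proof of Proposition 3.2.* Let $\chi(a)=\mathrm{ReLU}(20a)-\mathrm{ReLU}(20a-1)$, and let $g^y(z)=\gamma\chi(\langle v_{y,1},z\rangle)$. On a clean point or a midpoint, $g^y=\gamma$ if class $y$ is present, and $g^y=0$ otherwise.

For ERM and Midpoint Mixup, this gives $\mathrm{KL}(T\|\phi(g(Z)))\le ke^{-\gamma}$ at every training input, which tends to zero as $\gamma\to\infty$. For label smoothing, the divergence is zero when $\gamma=\log(1+k(1-a)/a)$. $\square$

*Proof of Proposition 3.3.* We may assume $j\ge2$. Restrict the distribution to the $j$ classes in question. Let $V$ be the component of $X$ along the ignored features, one for each class, and let $U$ be the component along the other features. This satisfies Definition 4.1 with $\kappa=10$ and $M=9/8$.

The ratio $N=(1-\rho)/\rho$ is readable and determines $\rho$, so $\zeta=1$. Theorem 4.6 gives $\Delta_{y,s}\ge c_\alpha$ for each ordered pair of distinct classes among the $j$.

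On the event $\{Y=y,Y'=s\}$, the restriction does not change $h$, and $g(Z)$ is a function of $Z_U$. Since $h_U$ is the best approximation of $h$ by such a function,

$$\mathbb E\big[\|h-\phi(g(Z))\|^2\mid Y=y,Y'=s\big]\ge\Delta_{y,s}.$$

Sum over the $j(j-1)$ pairs, each of probability $k^{-2}$, and apply (2.1). $\square$

### C.2 Proof of Corollary 4.5

By Theorem 4.4, it suffices to rule out (4.1). Suppose that it holds, and let $N=(V-c)/\rho$.

In the first case, $\mathbb E[\|N\|\mid\theta,\rho]=\mathbb E[\|V-c\|\mid Y]/\rho$. This cannot depend on $\rho$, so $V=c$ almost surely, contrary to assumption.

In the second case, $\rho$ still has a density given $(\theta,N)$. But $\rho^2+\|c+\rho N\|^2$ is constant, and this quadratic equation in $\rho$ has at most two solutions. This is a contradiction. $\square$

### C.3 Proof of Theorem 5.1

We use two published approximation results.

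- (Bach, 2017, Proposition 5.) There are an integer $q_0$ and a constant $C_d$, depending only on $d$, with the following property. Every smooth function whose derivatives of orders $0$ through $q_0$ are bounded by $L$ agrees on the unit ball with some $\langle w,\Psi(\cdot)\rangle$, where $\|w\|\le C_dL$.
- (Leshno et al., 1993.) Finite two-layer ReLU networks approximate every continuous function uniformly on the unit ball.

The map $\Psi$ is $1$-Lipschitz, and $\|\Psi\|^2\le2$ on the unit ball. Let $\ell_i(w)=\mathrm{KL}(T_i\|\phi(g_w(Z_i)))$ be the loss at step $i$, up to an additive constant. It is convex, and by Appendix A.1 its gradient has squared norm at most $2\min(\ell_i,2)$. So for every $w^*$,

$$\|w_{i+1}-w^*\|^2\le\|w_i-w^*\|^2-2\eta\big(\ell_i(w_i)-\ell_i(w^*)\big)+2\eta^2\min(\ell_i(w_i),2). \tag{C.1}$$

Comparing the iterates to a reference point in this way is standard; see, for example, Ji and Telgarsky (2019).

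For finite networks, write $\|g\|_*=\sum_i\|a_i\|\|\omega_i\|$. This bounds the Lipschitz constant of $g$. The penalty is at least $\nu\|g\|_*$, with equality after the neurons are rescaled.

**Part I: ERM, label smoothing and Midpoint Mixup.** Since

$$\mathcal L(g)=\mathbb E\big\langle T-h_U,\ \phi(g(Z))-\phi(g(Z_U,0))\big\rangle$$

and the faint part of the input has norm at most $\epsilon$, we have $|\mathcal L(g)|\le\sqrt2\,\epsilon\,\mathrm{Lip}(g)$. It suffices to bound the Lipschitz constants.

Consider the reference model $g^y(z)=\gamma\chi(\langle v_y,z_U\rangle)$, where $\chi(0)=0$ and $\chi=1$ on $[1/(2\kappa),\infty)$. As in Proposition 3.2, its divergence at every training input is at most $ke^{-\gamma}$ for ERM and Midpoint Mixup. For label smoothing, the divergence is zero at a constant value of $\gamma$, which we use in place of the choices below.

For SGD, take $\chi$ smooth and $\gamma=\log(t+2)$, so that $\|w^*\|\le C\gamma$. Since $\eta\le1$, (C.1) gives

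$$\|w_i-w^*\|^2\le\|w^*\|^2+2tke^{-\gamma}\qquad\text{for all }i\le t.$$

Hence $\mathrm{Lip}(g_t)\le\max_{i\le t}\|w_i\|\le C\log(t+2)$.

For weight decay, take $\chi(a)=\mathrm{ReLU}(2\kappa a)-\mathrm{ReLU}(2\kappa a-1)$ and $\gamma=\log(1/\nu)$. Comparing objective values gives $\nu\|g_\nu\|_*\le k\nu+C\nu\gamma$. Hence $\mathrm{Lip}(g_\nu)\le C\log(1/\nu)$.

**Part II: standard Mixup.** First let $\epsilon=1$. Bounded logits achieve arbitrarily small excess loss, and the loss is Lipschitz in the logits. Since $C_c^\infty$ is dense in $L^1$ of the law of $Z$, there is a smooth, compactly supported $g^*$ with $\mathcal E(g^*)<\Delta/8$. For general $\epsilon$, the model $(u,v)\mapsto g^*(u,v/\epsilon)$ has the same excess loss.

For SGD, this model has a representation with $\|w^*\|\le C\epsilon^{-q_0}$. Sum (C.1), take expectations and use convexity to get

$$\mathbb E\,\mathcal E(g_t)\le\frac\Delta8+\frac{\|w^*\|^2}{2\eta t}+2\eta.$$

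This is at most $\Delta/4$ once $t\ge C\epsilon^{-2q_0}/\eta$. Lemma 4.3 and Jensen's inequality then give $\mathbb E\,\mathcal L(g_t)\ge\Delta/2$, so we may take $q=2q_0$.

For weight decay, approximate $g^*$ by a fixed finite ReLU network with excess loss at most $\Delta/8$, and multiply its weights on $V$ by $1/\epsilon$. The result has $\|\cdot\|_*\le C'/\epsilon$ for a constant $C'$. Comparing objective values gives

$$\mathcal E(g_\nu)\le\frac\Delta8+\frac{C'\nu}\epsilon,$$

which is at most $\Delta/4$ when $\nu\le\epsilon\Delta/(8C')$. Lemma 4.3 gives $\mathcal L(g_\nu)\ge\Delta/2$. $\square$
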